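# Minimax rates for semiparametric discriminant analysis of zero-inflated data with unknown margins

Claude

*Autonomous unpublished manuscript*

## Abstract

Discriminant analysis under the truncated latent Gaussian copula model estimates the marginal transformations from the covariates alone, and uses the labels only to fit a linear rule. We ask what this costs and what the best possible rate is. We consider well-conditioned covariates with bounded truncation thresholds. At every value of the latent parameters, we determine the minimax Hellinger risk for the posterior class probability, up to polynomial factors in the dimension $p$ and $\log n$ and a remainder of order $1/n$. One estimator attains it without knowing the parameters. The rate depends on the zeros. For independent covariates, noiseless latent labels and alternating coefficients that decay with ratio $\lambda$, the exponent rises continuously from $2/3$ to $1$ as the zero proportion rises from $0$ to $1-\lambda$. For fixed $p$, under a margin condition, the minimax excess misclassification risk is $n^{-2/3}$ up to logarithms. Every rule that is linear in label-free estimates of the transformations has worst-case excess risk at least of order $n^{-1/2}$.

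## 1 Introduction

Latent Gaussian copulas describe skewed, binary and zero-inflated measurements as monotone transformations of a Gaussian vector, followed by thresholding (Liu et al., 2009; Fan et al., 2017; Yoon et al., 2020). Chung, Ni and Gaynanova (2022) use them to classify microbiome samples. The label is a dichotomized latent variable whose regression on the latent covariates has coefficient $\beta$ and residual standard deviation $v$. They show that $\beta$ can be estimated at the rate of sparse linear regression when the joint correlation matrix is well conditioned, which keeps $v$ away from zero. To classify, they apply the fitted rule to normal scores computed without the labels.

Existing theory suggests that unknown transformations are almost free. At a fixed nonsingular correlation matrix they affect only constants (Klaassen and Wellner, 1997; Hoff et al., 2014). Estimating them jointly with the copula also gains only constants (Chen et al., 2006); see Hothorn (2024) for such joint likelihoods. Plug-in rules have been analyzed for class-conditional copulas (Han et al., 2013; Zhao and Wegkamp, 2014; Mai and Zou, 2015) and for copula regression (Cai and Zhang, 2018). Well-separated classes have been studied with fully observed Gaussian covariates, where noiseless labels give the rate $1/n$ (Long, 1995; Hsu and Mazumdar, 2024; Kuchelmeister and van de Geer, 2024). We know of no minimax analysis that combines separation with unknown transformations or zeros.

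In this work we ask whether it is harmless to ignore the labels when estimating the transformations. It is not. Normal scores have errors of order $n^{-1/2}$, and these errors fluctuate at all scales, so no choice of finitely many coefficients removes them. Labels near a sharp decision boundary can remove the coarse fluctuations. The sharpness of the boundary varies between subjects, because each zero hides a latent covariate and acts as additional label noise. The distribution of the zeros therefore enters the exponent of the rate.

Our main contributions are:

- (a) matching upper and lower bounds for estimating the posterior probability at every latent parameter value, up to polynomial factors in $p$ and $\log n$ and a $1/n$ remainder;
- (b) explicit rates in fixed dimension and for independent covariates, including a phase transition in the zero proportion;
- (c) the minimax excess misclassification rate $n^{-2/3}$, up to logarithms, for fixed $p$ under a margin condition;
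- (d) a lower bound of order $n^{-1/2}$ for the usual two-step rules when the classes are well separated.

The estimator is a penalized likelihood in the sense of Barron and Cover (1991), and the dyadic refinement in its analysis follows Birman and Solomjak (1967). We do not claim that it is computationally efficient.

Section 2 describes the model and the estimator. Section 3 states the results, and Section 4 discusses their limits. Proofs are in the Appendix.

## 2 Methodology

### 2.1 Notation

We write $L=\log n$, and $\phi,\Phi$ for the standard normal density and distribution function. For $q,q'\in[0,1]$, let
$$H^2(q,q')=(\sqrt q-\sqrt{q'})^2+(\sqrt{1-q}-\sqrt{1-q'})^2 .$$
This function is jointly convex, increases as $q$ and $q'$ move apart, and satisfies $(q-q')^2\le H^2\le 2|q-q'|$. We also use $H$ for the Hellinger distance between general distributions.

Constants $c,C>0$ depend only on the constants in the assumptions in force, and on $p$ when $p$ is said to be fixed. Throughout, $2\le p\le n$ and $n$ exceeds such a constant.

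### 2.2 Model

Let $z=(Z_1,\dots,Z_p)^\top\sim N(0,\Sigma)$, where $\Sigma$ is a correlation matrix, and let $\varepsilon\sim N(0,1)$ be independent of $z$. The model of Chung et al. (2022) is
$$Z_y=\beta^\top z+v\varepsilon,\qquad Y=1(Z_y>\Delta_y),\qquad X_j=1(Z_j>\Delta_j)f_j^{-1}(Z_j), \tag{1}$$
with $v^2=1-\beta^\top\Sigma\beta$. We allow $v=0$. Each $f_j$ is an unknown increasing bijection from $(0,\infty)$ to $\mathbb R$. The latent parameter is $\vartheta=(\Sigma,\beta,\Delta_1,\dots,\Delta_p,\Delta_y)$. We observe $n$ independent copies of $(Y,x)$, where $x=(X_1,\dots,X_p)$.

Let $t=t(x)$ be the set of zero coordinates, called the pattern, and let $o$ be its complement. The posterior probability is $\eta(x)=\eta_t(z_o)$, where
$$\eta_t(z_o)=P(Z_y>\Delta_y\mid z_o,\ z_t\le\Delta_t). \tag{2}$$
The right side is defined for every real vector $z_o$. We use the losses
$$d^2(\hat\eta,\eta)=E_x H^2\{\hat\eta(x),\eta(x)\},\qquad \mathcal E(\hat\delta)=E_x\big[|2\eta(x)-1|\,1\{\hat\delta(x)\ne 1(\eta(x)>1/2)\}\big].$$
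The second is the excess misclassification risk of a classifier $\hat\delta$. The minimax risk due to the transformations alone is
$$R_n(\vartheta)=\inf_{\hat\eta}\sup_f E\,d^2(\hat\eta,\eta),$$
where the estimator may know $\vartheta$.

### 2.3 Critical intervals

Let $\eta^a(x)=P(Z_y+a>\Delta_y\mid x)$. For coordinate $j$, consider the dyadic intervals
$$B=\Delta_j+\big(i2^{-l},(i+1)2^{-l}\big],\qquad i\ge0,\quad 2^{-l}\le 1/L.$$
Set $P_B=P(Z_j\in B)$ and
$$\theta_B=\frac{|B|}{\sqrt{nP_B}},\qquad a_{j,B}=|\beta_j|\theta_B,\qquad \psi_{j,B}=E\big[H^2(\eta^{-a_{j,B}},\eta^{a_{j,B}});\,Z_j\in B\big].$$
Here $\theta_B$ is the size of a distortion of $f_j$ near $B$ that the covariates can barely detect. The quantity $n\psi_{j,B}$ measures how well the labels detect it.

**Definition 1** (Critical interval). The pair $(j,B)$ is critical if $nP_B\ge L$ and $n\psi_{j,B}\ge1$. The number of critical pairs is $K_n=K_n(\vartheta)$.

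To evaluate $K_n$ we use the residual scale $V$, which extends $v$ to subjects with zeros:
$$V^2=v^2+\sum_{j\in t(x)}\beta_j^2,\qquad \Psi(a)=E\min(a,a^2/V).$$

### 2.4 Estimation of the posterior probability

From the first $n_1=\lfloor n/2\rfloor$ observations, compute the ranks $r_j(u)=\#\{i\le n_1:X_{ij}\le u\}$. The normal score $\hat f_j$ is $\Phi^{-1}$ applied to $r_j/n_1$, after clipping to $[1/n,1-1/n]$.

A candidate has three parts:

- a latent parameter on a grid of mesh $n^{-C}$, with $\|\beta\|\le2\sqrt\kappa$, satisfying Assumptions 1–2 below with doubled constants;
- a free noise level in $[n^{-2},2]$ on the same grid;
- step functions $g_1,\dots,g_p$ on $\{0,\dots,n_1\}$ with values in $n^{-2}\mathbb Z\cap[-1,1]$.

Its prediction is (2), evaluated at the corrected scores
$$\tilde z_j=\hat f_j(X_j)+g_j\{r_j(X_j)\},\qquad j\in o,$$
and clipped to $[1/n,1-1/n]$.

If the $g_j$ have $k$ constant pieces in total, the candidate has code length $\ell=CL(p^2+k)$. For large $C$, the weights $e^{-\ell}$ sum to at most one. The estimator $\hat\eta$ maximizes the Bernoulli log-likelihood of the remaining observations minus $2\ell$.

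### 2.5 Estimation of the classification rule

For fixed $p$, we perform this maximization separately within each pattern, and let $\hat\delta$ threshold the result at $1/2$.

**Definition 2** (Two-step rule). A classifier is two-step if, at points without zeros, it equals $1\{b_0+\sum_jb_j\check f_j(X_j)>0\}$. The functions $\check f_j$ may depend in any way on the training covariates, but not on the labels. The coefficients may depend on all the data.

Both classifiers of Chung et al. (2022) are two-step, however they are tuned.

## 3 Theoretical Results

We make the following assumptions throughout. The first concerns only the covariates, so it places no restriction on $v$.

**Assumption 1** (Condition number). The eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$.

**Assumption 2** (Thresholds). $|\Delta_y|\le M$ and $|\Delta_j|\le M$ for all $j$.

First we show that the critical intervals determine the risk.

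**Theorem 1.** Under Assumptions 1–2, for every $\vartheta$ and $f$,
$$E\,d^2(\hat\eta,\eta)\le Cp^2L^3\,\frac{K_n+pL^{3/2}}{n}.$$

**Theorem 2.** Under Assumptions 1–2, for every $\vartheta$,
$$R_n(\vartheta)\ge\frac cn\Big(\frac{K_n}{pL}-C\Big).$$

For the upper bound, we split intervals until they cease to be critical and correct the scores on the resulting partition. For the lower bound, we hide one bit in each of many critical intervals. The estimator in Theorem 1 does not know $\vartheta$, whereas those in Theorem 2 do.

Next we make the rate explicit. A boundary can be sharp only where the covariates that determine it are observed.

**Assumption 3** (Visible boundary). For some $b>0$, $|\beta_1|,|\beta_2|\ge b$, and some $z^*$ satisfies $\beta^\top z^*=\Delta_y$ and $\Delta_j+b\le z_j^*\le1/b$ for all $j$.

**Theorem 3.** Let Assumptions 1–2 hold, and consider either of the following settings.

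(a) The dimension $p$ is fixed, Assumption 3 holds, and
$$\rho_n=\min\{(n\sqrt v)^{-1},\,n^{-2/3}\}.$$

(b) $\Sigma=I$, $\beta_1\ge b$, $\beta_2\le-b$ and $\|\beta\|_1\le1/b$. Here $\rho_n=\Psi(a_n)$, where $a_n$ solves $n^2a_n^2\Psi(a_n)=1$.

Then
$$\frac{c\rho_n}{pL}-\frac Cn\ \le\ R_n(\vartheta)\ \le\ \sup_fE\,d^2(\hat\eta,\eta)\ \le\ Cp^4L^9\rho_n .$$

The formula in (a) is the formula in (b) with $V$ replaced by $v$. In fixed dimension, a constant fraction of subjects have no zeros, and they dominate the risk. With many coefficients of different sizes, the whole lower tail of $V$ matters.

**Corollary 1.** Fix $\lambda,\pi\in(0,1)$ and $\Delta_y$. Let $\Sigma=I$, $v=0$, $\beta_j\propto(-\lambda)^{j-1}$ and $P(X_j=0)=\pi$. Suppose that $\lambda^p\le1/n$ and $p=n^{o(1)}$, and put $\alpha=\log(1-\pi)/\log\lambda$. Then
$$R_n(\vartheta)=n^{-\frac{2(1+\alpha)}{3+\alpha}+o(1)}\ \text{ if }\pi<1-\lambda,\qquad R_n(\vartheta)\le n^{-1+o(1)}\ \text{ if }\pi\ge1-\lambda .$$

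For $\lambda=1/2$, the parametric exponent is reached when half of the entries are zero. More zeros give faster convergence, although to a less accurate Bayes rule.

Finally we turn to misclassification. Let $\operatorname{med}(x)$ be the conditional median of $Z_y$ given $x$. We use a condition of the type introduced by Mammen and Tsybakov (1999).

**Assumption 4** (Margin). $P\{|\operatorname{med}(x)-\Delta_y|\le\tau\}\le C_m\tau$ for all $\tau>0$.

This condition is generic. The law of $\operatorname{med}(x)$ does not involve $\Delta_y$. By the Hardy–Littlewood maximal inequality, the condition therefore fails only for a set of $\Delta_y$ of Lebesgue measure at most $C/C_m$.

**Theorem 4.** Let $p$ be fixed and let Assumptions 1–2 hold.

(a) Under Assumption 4, $\sup_fE\,\mathcal E(\hat\delta)\le CL^9n^{-2/3}$.

(b) Under Assumption 3, every classifier satisfies $\sup_fE\,\mathcal E\ge c\min\{n^{-2/3},(n\sqrt v)^{-1}\}$.

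(c) Under Assumption 3, every two-step rule satisfies $\sup_fE\,\mathcal E\ge c\min\{n^{-1/2},(nv)^{-1}\}$.

Parts (b) and (c) hold even if $\vartheta$ is known.

For suitable $b$ and large $C_m$, Assumptions 3 and 4 hold simultaneously at parameters with $v=0$. The minimax rate under Assumption 4 is therefore $n^{-2/3}$ up to logarithms, and two-step rules miss it by a power of $n$. The exponent $2/3$ also arises for twice differentiable boundaries in the plane (Korostelev and Tsybakov, 1993). Here no smoothness is assumed, and the copula structure takes its place.

## 4 Discussion

When the classes are well separated, the labels should be used to estimate the marginal transformations. The gain depends on the residual scale $V$, and through it on which covariates tend to be zero.

Several questions remain. Our bounds lose powers of $p$, do not use sparsity, and say nothing when $p$ is comparable to $n$. The count $K_n$ covers every well-conditioned $\Sigma$, but we have evaluated it in growing dimension only for independent covariates. For misclassification we have determined the worst-case rate, but not the rate at each $\vartheta$. Finally, our estimator is an exhaustive search, and a practical version would be of interest.

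## A Proofs of theoretical results

Write $\Omega=\Sigma^{-1}$ and note that $\|\beta\|^2\le\kappa$. The *roots* of coordinate $j$ are its longest dyadic intervals that meet $(\Delta_j,\sqrt{2L}]$. There are at most $CL^{3/2}$ of them. They contain all critical intervals, and $\phi$ varies by at most a constant factor on each root and its neighbours. Critical intervals have at most $CL$ different lengths.

### A.1 Proofs of the main theorems

**Proof of Theorem 1.** We prove slightly more. Let $\mathcal T$ be any set of patterns. Restrict the likelihood, the loss and the expectation defining $\psi_{j,B}$ to $\{t(x)\in\mathcal T\}$. Then the theorem holds with the resulting count $K_n(\mathcal T)$.

Condition on the first sample and on the event of Lemma 2, whose complement contributes at most $2/n$. By Lemma 5, it suffices to exhibit one good candidate.

Starting from the roots, bisect every critical interval until none is left. This gives $N\le K_n+CpL^{3/2}$ terminal intervals, and $N\ge p$. For a large constant $C_1$, call a terminal interval *heavy* if $nP_B\ge C_1p^2L^2$. Heavy intervals satisfy $\psi_{j,B}<1/n$, because they are not critical.

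Divide each heavy interval into $m=\lceil C_1p^2L\rceil$ equal cells. On each cell, let $g_j$ cancel the score error at the right endpoint, up to rounding. The function $g_j$ must depend only on the rank, so we exclude test values that share their rank with a cell endpoint. These values lie in at most $2mN$ intervals containing no first-sample point, each of probability at most $CL/n$. We also exclude test points with a nonzero coordinate outside the heavy intervals. The excluded points have total probability at most $Cp^2L^2N/n$, and the $g_j$ have at most $CmN$ pieces.

Consider a remaining test point, with $Z_j\in B_j$ for $j\in o$, and put $e=\tilde z_o-z_o$. Lemma 2 gives
$$|e_j|\le C\theta_{B_j}\Big(\sqrt{L/m}+\frac{L}{\sqrt{nP_{B_j}}}\Big)+n^{-2}\le\frac{\theta_{B_j}}{2p}+n^{-2}.$$
Hence $|\beta_o^\top e|\le\frac12\max_ja_{j,B_j}+Cn^{-3/2}$. Also $E\|e\|^2\le CN/n$ over these points, because $P_B\theta_B^2\le1/n$.

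Take the true $\vartheta$ and the noise level $(v^2+n^{-4})^{1/2}$. The extra noise is a random shift, which exceeds $n^{-3/2}$ in size with probability at most $n^{-2}$. By Lemma 1(b), the prediction is therefore within Hellinger distance $C\|e\|+C/n$ of a number in $[\eta^{-a},\eta^a]$, where
$$a=\max\big(\max_ja_{j,B_j},\ Cn^{-3/2}\big).$$
The interval $[\eta^{-a},\eta^a]$ also contains $\eta$. Since $Z_y$ is standard normal, for a constant shift $a'$ we have
$$E\,H^2(\eta^{-a'},\eta^{a'})\le2P(|Z_y-\Delta_y|\le a')\le2a'. \tag{3}$$
Bounding the maximum over $j$ by a sum, the contribution of the remaining points is at most
$$C\sum_{\text{heavy}}\psi_{j,B}+CN/n\le CN/n .$$
By Lemma 1(c), rounding the parameters and clipping add at most $C/n$.

This candidate has $d^2\le Cp^2L^2N/n$ and $\ell\le Cp^2L^2N$. Lemma 5 completes the proof. $\square$

**Proof of Theorem 2.** By the pigeonhole principle, there are a coordinate $j$, a length $h$ and $D\ge cK_n/(pL)-1$ critical intervals $B_1,\dots,B_D$ of that length with the following property. Their concentric triples $3B_k$ are disjoint and lie above $\Delta_j$.

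Write $\xi_i=\log X_i$ for nonzero values. Let $\chi_k$ be a smooth function with values in $[0,1]$ that equals one on $B_k$, vanishes outside $3B_k$, and has $|\chi_k'|\le2/h$. For $\omega\in\{-1,1\}^D$, take $f_i=\log$ for $i\ne j$ and
$$f_j(e^{\xi_j})=\xi_j+\sum_k\omega_k\theta_k\chi_k(\xi_j),\qquad 0\le\theta_k\le\theta_{B_k}. \tag{4}$$
This function is increasing, since $\theta_{B_k}\le h/\sqrt L$, and it maps each triple onto itself.

The bit $\omega_k$ affects the law of $(Y,x)$ only on $\{\xi_j\in3B_k\}$, and no other bit affects it there. On that set, let $p_\pm$ and $\eta_\pm$ be the covariate density and the posterior when $\omega_k=\pm1$. Let $p_0$ be the unperturbed density. Define
$$J_k(\theta_k)=\int_{\xi_j\in3B_k}H^2(\eta_+,\eta_-)\min(p_+,p_-).$$
We have $J_k(0)=0$. The function $J_k$ is continuous by dominated convergence, since (2) is continuous off a hyperplane.

We claim that $J_k(\theta)\ge1/(24n)$ at $\theta=\theta_{B_k}$. On $B_k$, Lemma 1(b) gives
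$$H^2(\eta^{-a},\eta^a)\le3H^2(\eta_+,\eta_-)+C\theta^2,\qquad a=a_{j,B_k}.$$
Where $p_\pm<p_0/4$, we have $p_0\le4(\sqrt{p_0}-\sqrt{p_\pm})^2$. By Lemma 3, the part of $\{\xi_j\in B_k\}$ where this happens has $p_0$-mass at most $CL\theta^2P_{B_k}$. Therefore
$$\frac1n\le\psi_{j,B_k}\le12J_k(\theta)+CL\theta^2P_{B_k}=12J_k(\theta)+\frac{CLh^2}{n}.$$
Since $h\le1/L$, the claim follows. Choose $\theta_k$ so that $J_k(\theta_k)=1/(24n)$.

By the triangle inequality and Lemma 3, two hypotheses that differ only in $\omega_k$ have squared Hellinger distance at most
$$C\{H^2(p_+,p_-)+J_k\}\le C\theta_{B_k}^2P_{B_k}h^{-2}+CJ_k\le C/n .$$
Their $n$-fold products $Q_\pm$ thus satisfy $\int\min(dQ_+,dQ_-)\ge\frac12(1-C/n)^{2n}\ge c$. For any estimate, its losses on $\{\xi_j\in3B_k\}$ under the two hypotheses sum to at least $J_k/2$. Averaging over $\omega$ and summing over $k$, as in Assouad's lemma (Tsybakov, 2009), gives $R_n\ge cD/n$. $\square$

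**Proof of Theorem 3.** *Upper bounds.* Fix $j$, a root $I$ and a length $h$. Put $\phi_I=\sup_I\phi$. Let $\theta\le C\sqrt{h/(n\phi_I)}$ be the largest $\theta_B$ among dyadic $B\subset I$ of that length, and let $a=|\beta_j|\theta$. The number of critical intervals among them is at most
$$\min(1/h,\ nS),\qquad S=E\big[H^2(\eta^{-a},\eta^a);\,Z_j\in I\big]. \tag{5}$$
If $a<n^{-2}$ there are none, by (3). Otherwise we apply Lemma 4. Its variable $W$ has coefficient $\beta_j$ on $Z_j$, because $j$ is not a zero coordinate.

In setting (a), fix a pattern $t$, with residual scale $V_t$. We have $\operatorname{sd}(W)\ge c|\beta_j|$. Write $W=\gamma Z_j+W'$ with $W'$ independent of $Z_j$. The subdensity of $W$ on $\{Z_j\in I\}$ is at most
$$\min\{\phi_I/|\gamma|,\ \phi_I/\operatorname{sd}(W')\}\le C\phi_I/|\beta_j|.$$
So this pattern contributes to $nS$ at most
$$CL^3n\phi_I\min(\theta,\theta^2/V_t)+C\le CL^3\min(\sqrt{nh},\,h/V_t)+C .$$
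Maximizing (5) over $h$ and summing over coordinates, roots and lengths gives
$$K_n(\{t\})\le CL^{11/2}\min(V_t^{-1/2},n^{1/3}). \tag{6}$$
Summing the contributions of all $2^p$ patterns first, and using $V_t\ge v$, gives $K_n\le CL^{11/2}n\rho_n$ in the same way. Assumption 3 has not been used.

In setting (b), group the patterns by the index $k$ of Lemma 4. Each group is a product event $A_k$. Integrate over $Z_j$ with the other variables fixed, and use independence and $P(Z_j>\Delta_j)\ge c$. This shows that the subdensity of $W$ on $A_k\cap\{Z_j\in I\}$ is at most $C\phi_IP(A_k)/|\beta_j|$. Since $\bar V\ge V/\sqrt{p+1}$ in Lemma 4, and $\Psi(ua)\le u^2\Psi(a)$ for $u\ge1$,
$$nS\le C\sqrt p\,L^3n\phi_I\Psi(\theta)+C\le C\sqrt p\,L^3\,n\Psi(\sqrt{h/n})+C .$$
By the definition of $a_n$, $\min\{1/h,\,n\Psi(\sqrt{h/n})\}\le n\rho_n$ for every $h$. Here $V\le1$, so $a^2\le\Psi(a)\le a$ for $a\le1$. This gives $n^{-2/3}\le a_n\le n^{-1/2}$ and $n\rho_n\ge1$. Hence $K_n\le Cp^{3/2}L^{11/2}n\rho_n$.

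In both settings Theorem 1 now gives the upper bound.

*Lower bounds.* In setting (a), let $\Psi$ and $a_n$ now be defined with $v$ in place of $V$, so that again $\rho_n=\Psi(a_n)$. We show that, in both settings, all dyadic $B$ of length $h\ge n^{-1/3}$ in some fixed interval satisfy
$$\psi_{1,B}\ge ch\,\Psi(a),\qquad a=a_{1,B}\asymp\sqrt{h/n}. \tag{7}$$

In (a), take $B\subset[z_1^*,z_1^*+c_0]$ for a small $c_0$. Consider the points with $z_1\in B$, with $|z_i-z_i^*|\le c_0$ for $i\ge3$, and with $|\beta^\top z-\Delta_y|\le c_0\max(a,v)$. They have no zeros and have probability at least $ch\max(a,v)$. At these points $\eta^a-\eta^{-a}\ge c\min(1,a/v)$. This proves (7).

In (b), take $B\subset[A,A+1]$ for a large constant $A$. Condition on $Z_1\in B$ and on $X_3,\dots,X_p$. Write $Z_y=\beta_2Z_2+\mu+\zeta$, where $\mu$ is determined by the conditioning. The variable $\zeta$ is centered and independent of $Z_2$. By Lemma 1(a), its standard deviation is at most $V'$, the residual scale computed from coordinates $3,\dots,p$.

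Since $\|\beta\|_1\le1/b$, we have $|\mu-\beta_1Z_1|\le C$ with probability at least $1/2$ given any pattern. On this event, and for large $A$, the values of $Z_2$ for which $y=\beta_2Z_2+\mu-\Delta_y$ lies in $[-3,3]$ belong to a fixed compact subset of $(\Delta_2,\infty)$. There $\eta^a-\eta^{-a}=s(y)$, where $s(y)=P(-a<y+\zeta\le a)$.

Chebyshev's inequality gives $\int_{|y|\le2V'+a}s\ge3a/2$. By the Cauchy–Schwarz inequality, the integral of $s^2$ over this range is at least $ca^2/(V'+a)$. Since $V'\le V$, this proves (7).

Finally, take a dyadic $h\asymp C_2na_n^2$ with $C_2$ large. If $h>1/L$, then $n\rho_n\le CL$ and the lower bound is trivial. Otherwise (7) gives $n\psi_{1,B}\ge1$, and $nP_B\ge L$ holds as well. So $K_n\ge c/h\ge cn\rho_n$, and Theorem 2 applies. $\square$

**Proof of Corollary 1.** The first zero has index $k$ with probability $\pi\lambda^{\alpha(k-1)}$, and then $V\asymp\lambda^k$. For $1/n\le a\le1/2$,
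$$\Psi(a)\asymp\sum_{k\le p}\lambda^{\alpha k}\min(a,a^2\lambda^{-k})+a\lambda^{\alpha p}.$$
This has order $a^{1+\alpha}$ if $\alpha<1$, and is at most $Ca^2\log(1/a)$ if $\alpha\ge1$. In the first case $a_n\asymp n^{-2/(3+\alpha)}$. In the second, $\rho_n\le CL/n$, because $a_n\le n^{-1/2}$. Apply Theorem 3(b). $\square$

**Proof of Theorem 4.** (a) Fix a pattern $t$. By the restricted form of Theorem 1 and (6), the Hellinger risk on $t$ is at most $CL^9\epsilon$, where $\epsilon=\min(V_t^{-1/2},n^{1/3})/n$.

Lemmas 1(a) and 6 give $|\eta-1/2|\ge c\min(1,|\operatorname{med}(x)-\Delta_y|/V_t)$ on $t$. If $V_t=0$, then $\eta\in\{0,1\}$. So, for $\tau$ below a constant, Assumption 4 gives $P\{|\eta-1/2|\le\tau,\ t(x)=t\}\le CV_t\tau$.

At a misclassified point with $|\eta-1/2|>\tau$, we have $|2\eta-1|\le2(\hat\eta-\eta)^2/\tau$. The expected excess risk on $t$ is therefore at most
$$CV_t\tau^2+CL^9\epsilon/\tau .$$
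Take $\tau=c\min(1,n^{-1/3}V_t^{-1/2})$ and sum over the patterns.

(b) Use (4) with $j=1$, a common amplitude $\theta\le h/4$, and $D\asymp1/h$ intervals of length $h$ whose triples are disjoint subsets of $[z_1^*,z_1^*+c_0]$. These intervals need not be dyadic. Define
$$G_k=\{\xi:\ \xi_1\in B_k,\ |\xi_i-z_i^*|\le c_0\ (i\ge3),\ |\beta^\top\xi-\Delta_y|<|\beta_1|\theta/2\}.$$
For small $c_0$, the points of $G_k$ have no zeros, $G_k$ has volume of order $h\theta$, and every hypothesis has density at least $c$ there. On $G_k$ the Bayes label is $1(\omega_k\beta_1>0)$, and $|2\eta-1|\ge c\min(1,\theta/v)$. Let $u_k$ be the fraction of $G_k$ on which a classifier differs from the Bayes label. Then
$$\mathcal E\ge c\min(\theta,\theta^2/v)\,\frac1D\sum_ku_k . \tag{8}$$

The data are a function of the label and the untruncated vector $\xi$. For these larger data, Lemma 3 bounds the covariate part of the squared Hellinger distance between neighbouring hypotheses by $C\theta^2/h$. The label part is at most $Ch\min(\theta,\theta^2/v)$. To see this, integrate over $\xi_2$ first, using $|\beta_2|\ge b$ and (10) below.

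Take $h=(c_0/3)\max(\sqrt v,n^{-1/3})$ and $\theta=\sqrt{h/n}$. Both parts are then at most $C/n$. Flipping $\omega_k$ replaces $u_k$ by $1-u_k$. Assouad's argument gives $Eu_k\ge c$ for uniform $\omega$, and (8) proves (b).

(c) Use the same family, with $D$ a constant so large that $(D+1)^{p+1}e^{-D/8}\le0.1$. Take $\theta=c_1n^{-1/2}$. For small $c_1$, Lemma 3 shows that the law of the training covariates under any $\omega$ is within total variation $0.1$ of the unperturbed law.

Draw one uniform point from each $G_k$, independently of the data. Given these points and the training covariates, Sauer's lemma leaves a two-step rule at most $(D+1)^{p+1}$ possible labelings of the points.

Let $\omega$ be uniform. If the covariates had the unperturbed law, this list of labelings would be independent of $\omega$. By Hoeffding's inequality, it would contain a labeling with at most $D/4$ errors with probability at most $(D+1)^{p+1}e^{-D/8}\le0.1$. Under the actual law this probability is at most $0.2$. Hence $E\sum_ku_k\ge D/5$, and (8) proves (c). $\square$

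### A.2 Main supporting lemmas

**Lemma 1.** Let Assumptions 1–2 hold.

(a) Given $x$, the variable $Z_y$ is log-concave or constant, with variance at most $\kappa V^2$.

(b) For every $e\in\mathbb R^o$, $H\{\eta_t(z_o+e),\,\eta^{\beta_o^\top e}(x)\}\le C\|e\|$.

(c) On the parameter range of Section 2.4, and for $\|z_o\|_\infty\le L$, every partial derivative of (2) in the parameters is bounded by $n^C$.

*Proof.* Given $x$, the vector $z_t$ has density proportional to $\exp(-z_t^\top\Omega_{tt}z_t/2-z_t^\top\Omega_{to}z_o)$ on an orthant. Lemma 6 gives $\operatorname{Var}(w^\top z_t\mid x)\le\kappa\|w\|^2$ for every $w$, and (a) follows.

Moving $z_o$ along $e$ changes this density with Fisher information $\operatorname{Var}(z_t^\top\Omega_{to}e)\le\kappa^3\|e\|^2$. So the Hellinger distance between the two laws of $z_t$ is at most $C\|e\|$. The two numbers in (b) are probabilities of the same event under these two laws. This proves (b).

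For (c), write $z=w-u$, where $w=(z_o,\Delta_t)$ and $u\ge0$ is supported on $t$. Then (2) is the mean of $\Phi[\{\beta^\top(w-u)-\Delta_y\}/v]$ under a density proportional to $\exp\{-(w-u)^\top\Omega(w-u)/2\}$ on a fixed orthant. Since $v\ge n^{-2}$, every derivative is at most $n^CE(1+\|w\|+\|u\|)^2$. Integration by parts gives $E\,u^\top\Omega(u-w)=|t|$, so $E\|u\|^2\le C(p+\|w\|^2)$. $\square$

**Lemma 2.** With probability at least $1-1/n$, the following hold for all $j$.

(a) Every interval that contains no latent first-sample value of $Z_j$ has probability at most $CL/n$.

(b) Let $\epsilon_j(u)=\hat f_j\{f_j^{-1}(u)\}-u$. If $u,u'>\Delta_j$, $n\phi(u)\ge L^3$ and $|u-u'|\le1/L$, then $|\epsilon_j(u)|\le C/L$ and
$$|\epsilon_j(u)-\epsilon_j(u')|\le C\Big\{\sqrt{\frac{L|u-u'|}{n\phi(u)}}+\frac L{n\phi(u)}\Big\}.$$

*Proof.* Apply Bernstein's inequality with a union bound over $j$ and over intervals whose endpoints are quantiles of order $i/n$. With the stated probability, the empirical measure $\hat P$ of each latent coordinate satisfies
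$$|\hat P(J)-P(J)|\le C\{\sqrt{P(J)L/n}+L/n\}\quad\text{for all intervals }J. \tag{9}$$
This gives (a).

Above $\Delta_j$, the observed ranks equal the latent ranks. Put $U(u)=\hat P(-\infty,u]-\Phi(u)$. By (9) and the bound $\min\{\Phi(u),1-\Phi(u)\}\le C\phi(u)$,
$$|U(u)|\le C\sqrt{\phi(u)L/n}\le C\phi(u)/L .$$
Since $|u|\le\sqrt{2L}$, the density $\phi$ is comparable to $\phi(u)$ within distance $C/L$ of $u$. Thus the clipping is inactive and $|\epsilon_j(u)|\le C/L$.

On the corresponding range of probabilities, $\Phi^{-1}$ has first derivative at most $C/\phi(u)$ and second derivative at most $C\sqrt L/\phi(u)^2$ in size. Therefore
$$|\epsilon_j(u)-\epsilon_j(u')|\le C\,\frac{|U(u)-U(u')|+\sqrt L\,|u-u'|\,|U(u)|}{\phi(u)} .$$
Apply (9) again and use $L|u-u'|\le1$. $\square$

**Lemma 3.** Let $B$ have length $h\le1$, with $3B$ above $\Delta_j$, and put $\bar z=1+\sup_{u\in3B}|u|$. Let $p_\theta$ be the covariate density under a single bump of the form (4) with signed amplitude $|\theta|\le h/4$. Then
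$$\int(\sqrt{p_\theta}-\sqrt{p_0})^2\le C\theta^2P(Z_j\in3B)\,(\bar z^2+h^{-2}).$$
If the integral is restricted to $\{\xi_j\in B\}$, the term $h^{-2}$ may be omitted. Both bounds also hold before truncation.

*Proof.* Truncation cannot increase either integral, so consider the untruncated vector $\xi$. Its density is $\phi_\Sigma(z)\{1+\theta\chi'(\xi_j)\}$, where $\phi_\Sigma$ is the $N(0,\Sigma)$ density and $z$ is $\xi$ with $\theta\chi(\xi_j)$ added to coordinate $j$. The score for $\theta$ is
$$-\chi(\xi_j)(\Omega z)_j+\frac{\chi'(\xi_j)}{1+\theta\chi'(\xi_j)} .$$
It vanishes unless $Z_j\in3B$. Its second term is at most $4/h$ in size, and vanishes on $B$. Given $Z_j$, the variable $(\Omega z)_j$ is $N(Z_j,\Omega_{jj}-1)$. Now integrate the derivative of $\sqrt{p_\theta}$ in $\theta$ and apply the Cauchy–Schwarz inequality. $\square$

**Lemma 4.** Let $a\ge n^{-2}$. For a pattern $t$, let $k$ be the first index in $t$ that maximizes $|\beta_k|$, and put $\bar V=\max(v,|\beta_k|)$. For the empty pattern put $k=0$ and $\beta_0=0$.

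For each $k$ there are a variable $W\in\{Z_y,\ \beta^\top z,\ Z_y-\beta_kZ_k\}$ and a function $\Gamma\ge0$ with $\int\Gamma\le CL^3\min(a,a^2/\bar V)$ such that
$$E[H^2(\eta^{-a},\eta^a);A]\le E[\Gamma(W);A]+Cn^{-3}.$$
This holds for every event $A$ that is determined by $x$ and on which the index equals $k$.

*Proof.* If $a\ge\bar V$, take $W=Z_y$ and $\Gamma(w)=2\cdot1(|w-\Delta_y|\le a)$.

Now let $a<\bar V$. By joint convexity, conditioning on more than $x$ can only increase the expected value of $H^2$. For a distribution function $F$ with density $F'$, the chord of the curve $(\sqrt F,\sqrt{1-F})$ is shorter than its arc. The Cauchy–Schwarz inequality then gives
$$H^2\{F(y-a),F(y+a)\}\le\frac a2\int_{y-a}^{y+a}\frac{F'^2}{F(1-F)} . \tag{10}$$

If $\bar V=v$, condition on $z$ and take $W=\beta^\top z$. Apply (10) to $F=\Phi(\cdot/v)$. The resulting bound integrates to $Ca^2/v$.

Otherwise condition on $\varepsilon$, on all coordinates of $z$ except $Z_k$, and on $Z_k\le\Delta_k$. Take $W=Z_y-\beta_kZ_k$. The variable $\Delta_k-Z_k$ is a normal variable with variance in $[1/\kappa,1]$, truncated to $[0,\infty)$. Outside an event of probability $n^{-3}$, its location parameter is at most $L+M$ in size. Let $F$ be its distribution function. We must bound $H^2\{F(y-a'),F(y+a')\}$, where
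$$a'=a/|\beta_k|\le1,\qquad y=(W+\beta_k\Delta_k-\Delta_y)/\beta_k .$$

We have $1-F(3L)\le n^{-3}$, and $|(\log F')'|\le CL$ on $(0,4L]$. For $0<u\le3L+2$, it follows that
$$1-F(u)\ge cF'(u)/L,\qquad F(u)\ge cF'(u)\min(u,1/L).$$
Hence $F'\le CL$ and $F'^2/\{F(1-F)\}\le CL(L+1/u)$ on this range.

Use $H^2\le2|q-q'|$ for $y<2a'$ and for $y>3L+1$, and use (10) in between. This gives the bound
$$CLa'\,1(|y|\le2a')+CLa'^2(L+1/y)\,1(2a'\le y\le4L)+Cn^{-3}.$$
Let $\Gamma(W)$ be the sum of the first two terms. Since $a'\ge cn^{-2}$, its integral is at most $CL^3|\beta_k|a'^2=CL^3a^2/\bar V$. $\square$

### A.3 Supporting lemmas based on existing results

**Lemma 5** (Barron and Cover, 1991; Kolaczyk and Nowak, 2004; Birgé and Massart, 1998). Consider finitely many candidates $\eta'$ with values in $[1/n,1-1/n]$ and code lengths satisfying $\sum e^{-\ell(\eta')}\le1$. Let $\hat\eta$ maximize the log-likelihood of $n_2$ independent observations minus $2\ell$. Then
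$$E\,d^2(\hat\eta,\eta)\le\min_{\eta'}\{CL\,d^2(\eta',\eta)+2\ell(\eta')/n_2\}.$$

The first two references give this bound with the Kullback–Leibler divergence as the first term. The third bounds that divergence by $CL\,d^2$ when likelihood ratios are at most $n$.

**Lemma 6** (Brascamp and Lieb, 1976; Bobkov, 1999). Restricting a Gaussian distribution to a convex set gives a log-concave distribution, and does not increase the variance of any linear functional. A log-concave density on $\mathbb R$ with variance $\sigma^2$ is at least $1/(\sqrt{12}\,\sigma)$ at its median $m$.

Since $F$ and $1-F$ are log-concave for such a distribution function $F$, it follows that $|F(m+u)-1/2|\ge c\min(1,|u|/\sigma)$.

## References

Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory* 37.

Birgé, L. and Massart, P. (1998). Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli* 4.

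Birman, M. S. and Solomjak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.* 73.

Bobkov, S. G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.* 27.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.

Cai, T. T. and Zhang, L. (2018). High-dimensional Gaussian copula regression: adaptive estimation and statistical inference. *Statist. Sinica* 28.

Chen, X., Fan, Y. and Tsyrennikov, V. (2006). Efficient estimation of semiparametric multivariate copula models. *J. Amer. Statist. Assoc.* 101.

Chung, H. C., Ni, Y. and Gaynanova, I. (2022). Sparse semiparametric discriminant analysis for high-dimensional zero-inflated data. arXiv:2208.03734.

Fan, J., Liu, H., Ning, Y. and Zou, H. (2017). High dimensional semiparametric latent graphical model for mixed data. *J. R. Stat. Soc. B* 79.

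Han, F., Zhao, T. and Liu, H. (2013). CODA: high dimensional copula discriminant analysis. *J. Mach. Learn. Res.* 14.

Hoff, P. D., Niu, X. and Wellner, J. A. (2014). Information bounds for Gaussian copulas. *Bernoulli* 20.

Hothorn, T. (2024). On nonparanormal likelihoods. arXiv:2408.17346.

Hsu, D. and Mazumdar, A. (2024). On the sample complexity of parameter estimation in logistic regression with normal design. arXiv:2307.04191.

Klaassen, C. A. J. and Wellner, J. A. (1997). Efficient estimation in the bivariate normal copula model: normal margins are least favourable. *Bernoulli* 3.

Kolaczyk, E. D. and Nowak, R. D. (2004). Multiscale likelihood analysis and complexity penalized estimation. *Ann. Statist.* 32.

Korostelev, A. P. and Tsybakov, A. B. (1993). *Minimax Theory of Image Reconstruction.* Springer.

Kuchelmeister, F. and van de Geer, S. (2024). Finite sample rates for logistic regression with small noise or few samples. *Sankhya A.*

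Liu, H., Lafferty, J. and Wasserman, L. (2009). The nonparanormal. *J. Mach. Learn. Res.* 10.

Long, P. M. (1995). On the sample complexity of PAC learning half-spaces against the uniform distribution. *IEEE Trans. Neural Netw.* 6.

Mai, Q. and Zou, H. (2015). Sparse semiparametric discriminant analysis. *J. Multivariate Anal.* 135.

Mammen, E. and Tsybakov, A. B. (1999). Smooth discrimination analysis. *Ann. Statist.* 27.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

Yoon, G., Carroll, R. J. and Gaynanova, I. (2020). Sparse semiparametric canonical correlation analysis for data of mixed types. *Biometrika* 107.

Zhao, Y. and Wegkamp, M. (2014). Semiparametric Gaussian copula classification. arXiv:1411.2944.
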